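# A Square-Root Variance Threshold for the Weighted Particle Filter with Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted particle filter never resamples, and it is often judged by its central limit variance. We ask what this variance says about long-run tracking of a stationary signal. Call the filter uniformly consistent if, for bounded continuous functions of the sensor, its time-averaged error tends to zero uniformly in the horizon as particles are added. For a square-integrable sensor and a class of noises containing the Gaussian and Laplace laws, this happens exactly when the sensor process has discrete spectrum. For an ergodic signal, a bounded sensor and Gaussian noise, it happens whenever the expected central limit variances of the first two sensor moments, summed over $n$ steps, are $O(\sqrt n)$. This order cannot be enlarged. For every $\omega_n\to\infty$ we construct a weakly mixing signal for which the sum is $O(\omega_n\sqrt n)$ and its terms tend to zero, yet every fixed number of particles has the same long-run error as one particle. Conversely, with an unbounded sensor, infinite expected variance under the reference measure is compatible with uniform consistency.

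*Key words:* Weighted Particle Filter, Uniform Consistency, Asymptotic Variance, Discrete Spectrum, Weak Mixing, Chi-Square Information

*2020 MSC:* primary 60G35, 65C05; secondary 37A30, 94A17

## 1 Introduction

A filter estimates a hidden signal from noisy measurements. Here the signal $\{X_n\}$ is a Markov chain on a Polish space $E$ with initial law $\pi_0$ and kernel $K$. The measurements are $Y_n=h(X_{n-1})+V_n$, where the sensor $h:E\to\mathbb R^d$ is measurable and the $V_n$ are i.i.d., independent of $X$, with strictly positive, bounded density $g$. The target is $\pi_n(f)=\mathbb E[f(X_n)\mid\mathcal F_n^Y]$, where $\mathcal F^Y_n=\sigma\{Y_1,\dots,Y_n\}$ and $\mathbb E$ denotes expectation under the real probability $P$.

Under the reference probability $Q$, the observations are i.i.d. with density $g$ and independent of $X$. Bayes' rule gives $\pi_n=\sigma_n/\sigma_n(1)$, where

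$$\sigma_n(f)=E^Q[L_nf(X_n)\mid\mathcal F_n^Y],\qquad L_n=\prod_{j=1}^n\frac{g(Y_j-h(X_{j-1}))}{g(Y_j)}.$$

The weighted particle filter runs independent copies $\mathfrak X^1,\dots,\mathfrak X^N$ of the signal, computes their likelihoods $L_n^k$, and reports

$$\pi_n^N=\sum_{k=1}^Nw_n^k\,\delta_{\mathfrak X_n^k},\qquad w_n^k=L_n^k\Big/\sum_{j=1}^NL_n^j .$$

Kouritzin [17] proved laws of large numbers and central limit theorems for this method at fixed $n$. He also gave a random-walk model in which the variance $\gamma_n^W(f)$ of the unnormalized approximation has infinite $Q$-expectation, and took this as evidence of failure. Degeneration of the weights goes back to Kong, Liu and Wong [16]. It was studied in Gaussian filtering models by Del Moral and Jacod [8] and in high dimension by Bengtsson, Bickel and Li [3]. Chatterjee and Diaconis [4] found the sample size that importance sampling needs for worst-case test functions. For a regular static parameter of dimension $r$, Chopin [5] obtained variances of order $n^{r/2-1}$.

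For filters that resample, there are two kinds of long-time result. Del Moral and Guionnet [7] and van Handel [19] proved convergence uniformly in time or in time average. Whiteley [20] and Douc, Moulines and Olsson [9] established stability in the form of bounded or tight central limit variances. We relate these two kinds of statement for the weighted filter.

Suppose hereafter that the signal is **stationary**, so $\pi_0K=\pi_0$. Call $H_n=h(X_n)$ the *sensor process*, and put

$$\mathcal E_n^N(f)=\frac1n\sum_{l=0}^{n-1}\mathbb E|\pi_l^N(f)-\pi_l(f)|^2 .$$

The following is the time-average notion of [19], applied to the observed part of the signal.

**Definition 1** *The weighted filter is* uniformly consistent *if $\lim_{N\to\infty}\sup_n\mathcal E_n^N(\phi\circ h)=0$ for every bounded continuous $\phi:\mathbb R^d\to\mathbb R$.*

Let $\Gamma_n$ be the sum over $n$ steps of the expected central limit variances for $h$ and $|h|^2$, defined in (3) below. We prove the following.

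- For a square-integrable sensor and noise satisfying (6), uniform consistency holds if and only if $H$ has discrete spectrum (Theorem 5).
- For an ergodic signal, a bounded sensor and Gaussian noise, $\Gamma_n=O(\sqrt n)$ implies uniform consistency (Theorem 8).
- In the same class of models, $\Gamma_n=O(\omega_n\sqrt n)$ does not imply it, however slowly $\omega_n\to\infty$. Expected variances that are at most $n^{-1/2+o(1)}$ can coexist with a long-run error that does not depend on $N$ (Theorem 9).
- One can have $E^Q[\gamma_n^W(1)]=\infty$ for every $n\ge1$ in a uniformly consistent filter (Example 2).

The threshold formed by Theorems 8 and 9 is the main result. Its closest relatives known to us concern noiseless sequences over a finite alphabet. Morse and Hedlund [18] showed that sublinear word complexity forces periodicity. Creutz and Pavlov [6] showed that a transitive subshift whose word counts $p(n)$ satisfy $\limsup p(n)/n<4/3$ has discrete spectrum, whereas weak mixing is possible at $3/2$. For real-valued sequences in Gaussian noise, $\chi^2$-information takes the place of the word count, and the critical order becomes $\sqrt n$. Theorem 5 is a filtering counterpart of Ferenczi's characterization of discrete spectrum by bounded measure-theoretic complexity [12]. Ergodic structure was already used in a filtering problem by Furstenberg [14].

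Our results do not cover nonstationary signals such as the random walk of [17]. Also, our examples have deterministic dynamics and a random initial state. Remark 1 explains why small variances force the sensor process to be predictable.

## 2 Notation and Expected Variances

Extend the signal, the noise and the particles to independent two-sided stationary sequences, and let $T$ be the left shift. Write $H^k_l=h(\mathfrak X_l^k)$. Relative entropy is denoted by $D(\cdot\|\cdot)$. For $u=(u_0,\dots,u_{n-1})$, put $g_u(y)=\prod_{l<n}g(y_{l+1}-u_l)$, and for a law $\nu$ put $g_\nu=\int g_u\,\nu(du)$. For a sequence $x$, put $\|x\|_n^2=\sum_{0\le l<n}|x_l|^2$.

A square-integrable stationary sequence $Z$ has the orthogonal decomposition

$$Z_l=\sum_{|\zeta|=1}\zeta^lZ^{(\zeta)}+Z_l^c,\qquad Z^{(\zeta)}=L^2\text{-}\lim_n\frac1n\sum_{l<n}\zeta^{-l}Z_l .$$

The sum is countable, and the spectral measure of $Z^c$ has no atoms. We say that $Z$ has *discrete spectrum* if $Z^c=0$. This is equivalent to total boundedness of $\{Z_l:l\ge0\}$ in $L^2$. A process is *weakly mixing* if all eigenfunctions of its shift are constant.

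Write $\langle Z\rangle=\lim_n n^{-1}\sum_{l<n}Z_l$ for the Birkhoff average. If $Z$ and $Z'$ are independent, then almost surely

$$\langle|Z-Z'|^2\rangle=\langle|Z^c|^2\rangle+\langle|Z'^c|^2\rangle+\sum_\zeta|Z^{(\zeta)}-Z'^{(\zeta)}|^2. \tag{1}$$

To see this, expand the square. Cross terms involving an eigenfunction average to zero by the mean ergodic theorem. So does $Z^c\cdot Z'^c$, because the spectral measure of a product of independent scalar sequences is the convolution of their spectral measures, which here has no atoms.

For bounded $f$ and given the observations, the central limit theorem of [17] and Slutsky's lemma show that $\sqrt N(\pi_n^N(f)-\pi_n(f))$ has limiting variance

$$\gamma_n(f)=\frac{\gamma_n^W(f-\pi_n(f))}{\sigma_n(1)^2}=\frac{E^Q[L_n^2(f(X_n)-\pi_n(f))^2\mid\mathcal F_n^Y]}{\sigma_n(1)^2}.$$

With $R_n=L_n/\sigma_n(1)$, Bayes' rule gives

$$\mathbb E\gamma_n(f)=\mathbb E\big[R_n(f(X_n)-\pi_n(f))^2\big]. \tag{2}$$

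The rest of this section uses the following condition.

**(G)** $g$ is the standard Gaussian density on $\mathbb R^d$, and $|h|\le b<\infty$.

**Definition 2** *The cumulative expected variance $\Gamma_n$ and the information $J_n$ are*

$$\Gamma_n=\sum_{l<n}\mathbb E\Big[\sum_{i=1}^d\gamma_l(h_i)+\gamma_l(|h|^2)\Big],\qquad J_n=\mathbb ER_n . \tag{3}$$

If $\mu_n$ is the law of $(H_0,\dots,H_{n-1})$, then $J_n=J(\mu_n)$, where

$$J(\mu)=\iint \frac{g_u(y)^2}{g_\mu(y)}\,\mu(du)\,dy .$$

Thus $J_n-1$ is the $\chi^2$-information between the sensor path and the observations.

**Lemma 1** *Under (G), there are positive constants $c,C$, depending only on $b$ and $d$, such that*

$$c\,\Gamma_n\le J_n-1\le C\,\Gamma_n,\qquad n\,\mathbb E|H_n-\pi_n(h)|^2\le C\log J_n. \tag{4}$$

**Remark 1** Under (G), $\Gamma_n$ therefore grows exponentially unless $H_0$ is determined by the observations $\{Y_l:l\le0\}$.

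**Proof.** Let $\bar g_n(y)=\int g(y-h(x))\,\pi_n(dx)$ be the predictive density. Since $R_{n+1}=R_n\,g(Y_{n+1}-H_n)/\bar g_n(Y_{n+1})$, we have

$$J_{n+1}=J_n+\mathbb E[R_n\chi_n],\qquad \chi_n=\int\frac{(g(y-H_n)-\bar g_n(y))^2}{\bar g_n(y)}\,dy .$$

By (2), it suffices for the first claim to compare $\chi_n$ with

$$\Delta_n=|\pi_n(h)-H_n|^2+\big(\pi_n(|h|^2)-|H_n|^2\big)^2 .$$

The fourth moment of $\bar g_n$ is bounded. Applying Cauchy–Schwarz with the functions $y_i$ and $|y|^2$ therefore gives $\Delta_n\le C\chi_n$.

For the reverse bound, put $z=y-H_n$ and $u=h-H_n$. Then

$$\bar g_n(y)/g(z)=\pi_n\big(e^{z\cdot u-|u|^2/2}\big)\ge e^{-2b|z|-2b^2},$$

and Taylor's formula gives

$$|\bar g_n(y)/g(z)-1|\le|z|\,|\pi_n(u)|+Ce^{C|z|}\pi_n(|u|^2).$$

Moreover, $\pi_n(|u|^2)=\pi_n(|h|^2)-|H_n|^2-2H_n\cdot\pi_n(u)\le C\sqrt{\Delta_n}$. Integration yields $\chi_n\le C\Delta_n$.

For the second claim, Hoeffding's lemma gives

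$$\log\int e^{t\cdot(y-\pi_l(h))}\bar g_l(y)\,dy\le\tfrac12(1+b^2)|t|^2 .$$

By the variational formula for relative entropy,

$$|H_l-\pi_l(h)|^2\le2(1+b^2)\,D(g(\cdot-H_l)\|\bar g_l).$$

The expectations of these entropies sum over $l<n$ to $\mathbb E\log R_n\le\log J_n$. Finally, $\mathbb E|H_l-\pi_l(h)|^2$ is nonincreasing in $l$ by stationarity. $\square$

**Lemma 2** *Suppose (G) holds and, for an independent copy $H'$ of $H$, we have $P(\|H'-H\|_n\le1\mid H)\ge\beta>0$ almost surely. Then $J_n\le e/\beta$. For every Lipschitz $\phi$,*

$$\mathbb E\gamma_n(\phi\circ h)\le C\,\frac{e^{2\sqrt{\log n}}\,\log(e/\beta)}{\beta n},$$

*where $C$ depends only on $\phi$, $b$ and $d$.*

**Proof.** With $V=(V_1,\dots,V_n)$, and $H$ restricted to $[0,n)$,

$$1/R_n=\int e^{V\cdot(u-H)-|u-H|^2/2}\mu_n(du).$$

Restrict the integral to the unit ball about $H$ and apply Jensen's inequality. This gives $R_n\le\beta^{-1}e^{Z+1/2}$, where, given $H$, the variable $Z$ is centred Gaussian with variance at most one. The bound on $J_n$ follows.

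By (4), the mean square error of $\pi_n(\phi\circ h)$ as a predictor of $\phi(H_n)$ is at most $C\log(e/\beta)/n$. Now split (2) according to whether $Z\le2\sqrt{\log n}$, and use $\mathbb E[e^Z;Z>2\sqrt{\log n}]\le e/n$. $\square$

**Example 1** Let $X_n=X_0+n\alpha$ on $\mathbb T=\mathbb R/\mathbb Z$, with $X_0$ uniform and $\alpha$ irrational. For Lipschitz $h$ and Gaussian noise, Lemma 2 applies with $\beta=c/\sqrt n$. Hence $\Gamma_n=O(\sqrt n)$.

We will also need the Shannon information $I(\nu)=\int D(g_u\|g_\nu)\,\nu(du)$. Part (a) below is the classical cutoff-rate bound [15]. Part (b) will let us use a bound on $J$ near an event of small probability.

**Lemma 3** *Let $g$ be standard Gaussian, and let $\mu,\nu$ be compactly supported laws on $(\mathbb R^d)^n$.*

*(a) $I(\nu)\ge-\log\iint e^{-|u-u'|^2/8}\,\nu(du)\,\nu(du')$.*

*(b) If $d\nu=W\,d\mu$, where $0<W\le\bar W$ and $\log W$ is $\theta$-Lipschitz, then*

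$$I(\nu)\le\log J(\mu)+4\theta\Big(1+\sqrt{\log(\bar WJ(\mu))}\Big).$$

**Proof.** Let $U$ have law $\nu$, and let $Y$ have density $g_U$ given $U$.

(a) Put $a(y)=\int\sqrt{g_u(y)}\,\nu(du)=g_\nu(y)\,\mathbb E[g_U(y)^{-1/2}\mid Y=y]$. The double integral equals $\int a^2=\mathbb E[a(Y)g_U(Y)^{-1/2}]$. Two applications of Jensen's inequality bound its logarithm below by $\mathbb E\log(g_\nu(Y)/g_U(Y))=-I(\nu)$.

(b) Given $(U,Y)$, draw $U'$ from $g_u(Y)\mu(du)/g_\mu(Y)$. Then

$$J(\mu)=\mathbb E\frac{g_U(Y)}{W(U)g_\mu(Y)},\qquad \frac{g_\nu(Y)}{g_\mu(Y)}=\mathbb E[W(U')\mid Y].$$

Applying Jensen's inequality to both identities gives

$$\log J(\mu)\ge I(\nu)+\mathbb E\log\frac{W(U')}{W(U)}\ge I(\nu)-\theta\,\mathbb E|U-U'|. \tag{5}$$

Next, by Cauchy–Schwarz,

$$\begin{aligned}P(|U-U'|>t)&\le\bar W\iiint_{|u-u'|>t}(g_ug_{u'})^{1/4}\,\frac{(g_ug_{u'})^{3/4}}{g_\mu}\,dy\,\mu(du)\,\mu(du')\\&\le\bar We^{-t^2/16}\Big(\int\frac{(\int g_u^{3/2}\,\mu(du))^2}{g_\mu^2}\,dy\Big)^{1/2}\le\bar We^{-t^2/16}\sqrt{J(\mu)} .\end{aligned}$$

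The last step uses $(\int g_u^{3/2}d\mu)^2\le g_\mu\int g_u^2\,d\mu$. Integrate the minimum of this bound and $1$ over $t>0$, and substitute in (5). $\square$

## 3 Weighted Particle System over Long Horizons

Condition (G) is not assumed in this section. Fix $N$, and let the *leader* $k_n$ be the smallest index maximizing $L_n^k$. Below, $H^j\ne H^k$ means that the two-sided paths differ.

**Lemma 4** *As $n\to\infty$, we have $\sum_kw_n^k1\{H^k\ne H^{k_n}\}\to0$ in probability and $P(k_{n+1}\ne k_n)\to0$. If $\Xi^1,\dots,\Xi^N$ are bounded stationary sequences on the same probability space, then*

$$\frac1n\sum_{l<n}\mathbb E\big[\Xi_l^{k_l}-\langle\Xi^k\rangle|_{k=k_l}\big]\to0 .$$

**Proof.** Fix $j\ne k$. Given the signal and the particles, $S_n=\log(L_n^j/L_n^k)$ is the sum over $l<n$ of the independent variables

$$\xi_l=\log\frac{g(V_{l+1}+H_l-H^j_l)}{g(V_{l+1}+H_l-H_l^k)} .$$

If $H_l^j\ne H_l^k$, then $\xi_l$ is not conditionally constant. Otherwise two distinct translates of $g$ would be proportional, hence equal, and a probability density cannot be periodic.

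Let $a_l$ be the conditional expectation of $1\wedge(\xi_l-\xi_l')^2$, where $\xi'_l$ is a conditionally independent copy of $\xi_l$. The sequence $\{a_l\}$ is stationary, and on $\{H^j\ne H^k\}$ it has a positive term. By Poincaré recurrence, $\sum_{l\ge0}a_l=\infty$ almost surely on that event.

Esseen's concentration inequality [11] bounds the conditional probability that $S_n$ lies in any unit interval by $C(\sum_{l<n}a_l)^{-1/2}$, with $C$ absolute. Hence $|S_n|\to\infty$ in probability on $\{H^j\ne H^k\}$. On the complement, $S_n\equiv0$. Since the law of $S_{n+1}-S_n$ does not depend on $n$, the first two claims follow.

For the last claim, cut time into blocks of length $m$. The leader is constant on a late block with probability tending to one. The upper limit of the absolute value in question is therefore at most

$$\sum_k\mathbb E\Big|\frac1m\sum_{l<m}\Xi_l^k-\langle\Xi^k\rangle\Big|,$$

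which tends to zero as $m\to\infty$. $\square$

For bounded measurable $f$, write $F_l=f(X_l)$ and $\hat F_l=\mathbb E[F_l\mid Y_j,\ j\le l]$. One part of the next theorem needs the noise condition

$$D(g\,\|\,g(\cdot+u))\le C_g|u|^2\quad\text{for all }u\in\mathbb R^d. \tag{6}$$

It holds for standard Gaussian and Laplace noise, where the left side is $|u|^2/2$ and $|u|+e^{-|u|}-1$ respectively.

**Theorem 5** *For a stationary signal, the weighted particle system satisfies the following.*

**Error floor:** *Let $f=\phi\circ h$ with $\phi$ bounded and measurable. (If the law of the path $H$ has no atoms, any bounded measurable $f$ is allowed.) If $X$ is ergodic, then $\liminf_n\mathcal E_n^N(f)\ge\mathbb E|F_0^c|^2$ for every $N$. If $X$ is weakly mixing, then for every $N\ge1$,*

$$\lim_{n\to\infty}\mathcal E_n^N(f)=\operatorname{Var}(F_0)+\operatorname{Var}(\hat F_0). \tag{7}$$

**Necessity:** *If $\pi_0(|h|^2)<\infty$ and the filter is uniformly consistent, then $H$ has discrete spectrum.*

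**Sufficiency:** *If $\pi_0(|h|^2)<\infty$, (6) holds and $H$ has discrete spectrum, then the filter is uniformly consistent.*

**Remark 2** Formula (7) covers every aperiodic positive Harris chain in equilibrium. For a finite irreducible chain, $H$ has discrete spectrum exactly when $h$ is constant on each cyclic class.

**Proof.** *Error floor.* By stationarity and martingale convergence, $\pi_l(f)-\hat F_l\to0$ in $L^2$. Put $F^k_l=f(\mathfrak X_l^k)$. Lemma 4 gives $\pi_l^N(f)-F_l^{k_l}\to0$ in $L^2$, and then

$$\mathcal E_n^N(f)=\frac1n\sum_{l<n}\mathbb E\big[\langle|\hat F-F^k|^2\rangle|_{k=k_l}\big]+o(1).$$

Apply (1) to the independent sequences $\hat F$ and $F^k$. Its first term gives, without ergodicity,

$$\liminf_n\mathcal E_n^N(f)\ge\mathbb E|\hat F_0^c|^2. \tag{8}$$

If $X$ is ergodic, the second term of (1) is the constant $\mathbb E|F_0^c|^2$. If $X$ is weakly mixing, so is $(X,V)$. The discrete parts of $\hat F$ and $F^k$ then both equal $\pi_0(f)$, and (7) follows.

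*Necessity.* Let $f=\phi\circ h$ with $\phi$ bounded and continuous. As $l\to\infty$, Lemma 4 gives $\pi_l^N(f^2)-\pi_l^N(f)^2\to0$ in $L^1$, whereas $\mathbb E[\pi_l(f^2)-\pi_l(f)^2]\to\mathbb E|F_0-\hat F_0|^2$. Uniform consistency for $f$ and $f^2$ thus forces $\hat F=F$. Now (8) gives $F^c=0$. Approximating the coordinates of $h$ in $L^2$ by continuous truncations yields $H^c=0$.

*Sufficiency.* We use Barron's chain-rule argument [2]. Given the signal and the particles, $(Y_1,\dots,Y_n)$ has density $g_H$. Therefore

$$\mathcal D_n^N\doteq\mathbb E\,D\Big(g_H\,\Big\|\,\frac1N\sum_kg_{H^k}\Big)=\sum_{l<n}\mathbb ED_l,\qquad D_l=D\Big(g(\cdot-H_l)\,\Big\|\sum_kw_l^kg(\cdot-H_l^k)\Big).$$

For $N\ge M$, average over the subsets of $M$ particles. Convexity and (6) give

$$\mathcal D_n^N\le\mathcal D_n^M\le\log M+C_g\,\mathbb E\min_{k\le M}\|H-H^k\|_n^2 .$$

By the $L^1$ ergodic theorem and (1),

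$$\limsup_n\sup_{N\ge M}\frac{\mathcal D_n^N}n\le C_g\,\mathbb E\min_{k\le M}\sum_\zeta|H^{(\zeta)}-(H^k)^{(\zeta)}|^2 . \tag{9}$$

The coefficient sequences are i.i.d. square-integrable points of a separable Hilbert space. The nearest-neighbour distance therefore tends to zero almost surely, and the right side of (9) tends to zero as $M\to\infty$.

Choose $t_0>0$ so that the characteristic function of $g$ has modulus at least $1/2$ on $\{|t|\le t_0\}$. For such $t$, Pinsker's inequality gives

$$\pi_l^N\big(1-\cos(t\cdot(h-H_l))\big)\le2\sqrt{2D_l}.$$

Averaging over $t$ yields $\pi_l^N(1\wedge|h-H_l|^2)\le C\sqrt{D_l}$.

Now let $f=\phi\circ h$ with $\phi$ bounded and continuous, and let $\varepsilon>0$. Since the law of $H_l$ does not depend on $l$, the last bound and (9) provide $M$ and $n_0$ such that

$$\frac1n\sum_{l<n}\mathbb E|\pi_l^N(f)-F_l|^2\le\varepsilon\qquad(N\ge M,\ n\ge n_0).$$

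Letting $N\to\infty$ at fixed $n$ gives the same bound for $\pi_l$. Hence $\mathcal E_n^N(f)\le4\varepsilon$ in this range. The strong law handles the finitely many $n<n_0$. $\square$

## 4 Square-Root Variance Test

Assume (G), and let $\mathcal S$ be the set of two-sided sequences in $\mathbb R^d$ bounded by $b$. We show that $J_n=O(\sqrt n)$ makes all but a small fraction of sensor paths nearly periodic at scale $n$. We then connect the different scales.

**Definition 3** *Given $B\ge1$, a sequence $x\in\mathcal S$ is $n$-regular if there is a positive integer $p\le B\sqrt n$ with the following properties.*

*(R1) Some $p$-periodic $y\in\mathcal S$ satisfies $\|x-y\|_{2n}\le(B/p+n^{-1/4})\sqrt n$.*

*(R2) For every $\varepsilon\ge n^{-1/4}$, a set of integers in $[0,n)$ whose distinct elements satisfy $\|T^ix-T^jx\|_n>2\varepsilon\sqrt n$ has at most $p+B/\varepsilon$ elements.*

Regularity is a closed condition on $x_0,\dots,x_{2n-1}$. We count approximate periods with

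$$s_n(\xi)=\sum_{0<q<n}\exp\big(-\|T^q\xi-\xi\|_{3n}^2/8\big).$$

The next proof combines a periodicity argument in the manner of Fine and Wilf [13] with the usual bound on the diameter of a graph in terms of its minimum degree [10].

**Lemma 6** *For each $c>0$ there is a $B$ such that the following holds for all large $n$. If $\xi,x\in\mathcal S$ satisfy $s_n(\xi)\ge c\sqrt n$ and $\|x-\xi\|_{2n}\le n^{1/4}/2$, then $x$ is $n$-regular.*

**Proof.** Let $\Theta_r=\{0<q<n:\|T^q\xi-\xi\|_{3n}\le r\}$. For large $n$,

$$s_n(\xi)\le1+\sum_{1\le r\le\log n}|\Theta_r|\,e^{-(r-1)^2/8}.$$

So there are $a=a(c)\in(0,1]$ and an integer $1\le r\le\log n$ such that $\Theta=\Theta_r$ has at least $ar\sqrt n$ elements. Let $p=\gcd\Theta$. Since $p|\Theta|\le n$, we have $p\le\sqrt n/a$.

Join two integers $i,j\in[0,2n)$ by an edge when $|i-j|\in\Theta$. Every vertex has degree at least $|\Theta|$, and neighbours satisfy $\|T^i\xi-T^j\xi\|_n\le r$.

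The connected components are the residue classes modulo $p$. Indeed, if $i\equiv j$, write $j-i$ as a signed sum of elements of $\Theta$. Starting from $i$, and as long as terms of both signs remain, use a positive term when below $n$ and a negative term otherwise. The remaining terms lead monotonically to $j$. This walk stays in $[0,2n)$.

Along a shortest path, the neighbourhoods of every third vertex are disjoint. A component has at most $3n/p$ vertices, so its diameter is at most $9n/(p|\Theta|)$. Consequently,

$$\|T^i\xi-T^j\xi\|_n\le\tau\doteq\frac{9\sqrt n}{ap}\qquad(i\equiv j\bmod p,\quad 0\le i,j<2n). \tag{10}$$

Let $y$ be the $p$-periodic sequence obtained by averaging $\xi$ over each residue class in $[0,2n)$. Each class has at least $n/p$ elements, so

$$\|\xi-y\|_{2n}^2\le\frac pn\sum_{\substack{0<q<2n\\p\mid q}}\ \sum_{0\le l<2n-q}|\xi_{l+q}-\xi_l|^2\le\frac pn\cdot\frac{2n}p\cdot2\tau^2=4\tau^2 .$$

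Here we used (10) with $(i,j)=(0,q)$ and, when $q<n$, with $(n,n+q)$. Thus $x$ satisfies (R1) if $B\ge18/a$.

Now take a set of indices as in (R2). The corresponding windows of $\xi$ are separated by more than $\varepsilon\sqrt n$. The graph distances between the indices therefore exceed $t=\varepsilon\sqrt n/r$, and $t\ge4$ for large $n$. At most $p$ of the indices are alone in their component. From each of the others there starts a shortest path longer than $t$, so the ball of radius $t/2$ about it contains at least

$$\tfrac13(t/2-1)|\Theta|\ge t|\Theta|/12$$

vertices. These balls are disjoint, so there are at most $24n/(t|\Theta|)\le24/(a\varepsilon)$ of them. Take $B=24/a$. $\square$

**Lemma 7** *If $J_n\le C_0\sqrt n$ for all $n\ge1$, then there is a $B$ such that*

$$P(H\text{ is not }n\text{-regular})\le1/n\quad\text{for all large }n .$$

**Proof.** Take $B$ from Lemma 6 with $c=1/(12C_0)$. Let $\mu$ be the law of $H$, and let $A\subset\mathcal S$ be the set of sequences that are not $n$-regular. Suppose that $\mu(A)>1/n$ for arbitrarily large $n$, and work along such $n$.

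Put $\delta(x)=\inf_{x'\in A}\|x-x'\|_{2n}$ and $\theta=n^{-1/8}$. Draw $\xi$ from the tilted law $z^{-1}e^{-\theta\delta}d\mu$, whose normalizing constant satisfies $z>1/n$. Then

$$P(\delta(\xi)\ge n^{1/4}/2)\le ne^{-n^{1/8}/2}.$$

Outside this event, $\xi$ is within $n^{1/4}/2$ of an irregular sequence. Lemma 6 then gives $s_n(\xi)<c\sqrt n$.

Let $m$ be uniform on $\{0,\dots,n-1\}$ and independent of $\xi$. Let $\nu$ be the law of $U=(\xi_{l-m})_{0\le l<4n}$. By stationarity of $\mu$,

$$\frac{d\nu}{d\mu_{4n}}(u)=W(u)=\frac1{nz}\sum_{j=0}^{n-1}e^{-\theta\delta(T^ju)},$$

where each term depends only on coordinates in $[0,4n)$. We have $W\le n$, and $\log W$ is $\theta$-Lipschitz. Lemma 3(b) gives

$$I(\nu)\le\log J_{4n}+o(1)\le\log(2C_0\sqrt n)+o(1). \tag{11}$$

On the other hand, let $\nu_\xi$ be the law of $U$ given $\xi$. Two values of $m$ that differ by $q$ produce vectors at distance at least $\|T^q\xi-\xi\|_{3n}$. By Lemma 3(a),

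$$I(\nu_\xi)\ge\log\frac n{1+2s_n(\xi)} .$$

Mutual information is nonnegative and concave in the input law. Hence, for large $n$,

$$I(\nu)\ge\mathbb EI(\nu_\xi)\ge\big(1-ne^{-n^{1/8}/2}\big)\log\frac{\sqrt n}{3c}=\log(4C_0\sqrt n)-o(1).$$

This contradicts (11). $\square$

We can now prove the positive half of the threshold.

**Theorem 8** *Suppose the signal is stationary and ergodic, and (G) holds. If $\Gamma_n=O(\sqrt n)$, then $H$ has discrete spectrum and the weighted particle filter is uniformly consistent.*

**Proof.** By Lemma 1, Lemma 7 applies. Let $G\ge4B^4$ be a power of two so large that its conclusion holds for $n\ge G$. Fix an integer $M>G+BG^{1/4}$, and define

$$\Phi_n(x)=n^{-1/2}\max_{0\le i_1,\dots,i_M<n}\ \min_{r\ne s}\|T^{i_r}x-T^{i_s}x\|_n\le2b .$$

We use two elementary bounds. For $x,y\in\mathcal S$, the triangle inequality gives

$$|\Phi_k(x)-\Phi_k(y)|\le2k^{-1/2}\|x-y\|_{2k}. \tag{12}$$

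If $y$ is $p$-periodic and $k\ge p$, then for every $j$,

$$|\Phi_k(T^jy)-\Phi_p(y)|\le2b\sqrt{p/k}. \tag{13}$$

This holds because the mean of $k$ consecutive terms of a $p$-periodic sequence in $[0,4b^2]$ is within $4b^2p/k$ of its mean over a period.

Let $n\ge G$ be a power of two, and let $x$ be $n$-regular, with $p$ and $y$ as in Definition 3. If $p\le G$, then (R2) with $\varepsilon=G^{-1/4}$ gives

$$\Phi_n(x)\le2G^{-1/4}. \tag{14}$$

If $p>G$, let $k$ be the power of two in $[p^{3/2},2p^{3/2})$. Then $G\le k<n$, because $n\ge p^2/B^2\ge2p^{3/2}$. Put $\eta=B/p+n^{-1/4}$. The intervals $[jk,jk+2k)$ with $0\le j<n/k$ lie in $[0,2n)$ and cover each point at most twice. By (R1),

$$\frac kn\sum_{j<n/k}\|T^{jk}(x-y)\|_{2k}^2\le2k\eta^2 .$$

Use (12) and (13) to compare $\Phi_n(x)$, and then each $\Phi_k(T^{jk}x)$, with $\Phi_p(y)$. Averaging over $j$ gives

$$\Phi_n(x)-\frac kn\sum_{j<n/k}\Phi_k(T^{jk}x)\le5\eta+4b\sqrt{p/k}\le C_1k^{-1/6}, \tag{15}$$

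where $C_1$ depends only on $B$ and $b$.

Let $\iota_{k,n}(x)$ be the fraction of $0\le j<n/k$ for which $T^{jk}x$ is not $k$-regular. We claim that, for every $x\in\mathcal S$ and every power of two $n\ge G$,

$$\Phi_n(x)\le2G^{-1/4}+C_1\sum_{G\le k<n}k^{-1/6}+2b\sum_{G\le k\le n}\iota_{k,n}(x), \tag{16}$$

with sums over powers of two. We argue by induction on $n$. If $x$ is not $n$-regular, the term $2b\,\iota_{n,n}(x)$ suffices. If it is regular with $p\le G$, use (14). Otherwise, apply the induction hypothesis to each $T^{jk}x$ in (15), noting that the average over $j$ of $\iota_{k',k}(T^{jk}x)$ is $\iota_{k',n}(x)$.

By Lemma 7 and stationarity, $\mathbb E\iota_{k,n}(H)\le1/k$. Thus (16) gives $\mathbb E\Phi_n(H)\le C_2G^{-1/6}$, with $C_2$ independent of $G$ and $n$.

By ergodicity, $n^{-1/2}\|T^iH-T^jH\|_n\to\|H_i-H_j\|_{L^2}$ almost surely. Fatou's lemma now shows that among any $M$ of the variables $H_0,H_1,\dots$, two are within $C_2G^{-1/6}$ in $L^2$. Since $G$ can be arbitrarily large, this family is totally bounded. Hence $H$ has discrete spectrum, and Theorem 5 completes the proof. $\square$

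## 5 Weighted Particle Filter Failure with Vanishing Variance

The order $\sqrt n$ in Theorem 8 is exact. The construction below adapts the approximation-by-conjugation method of Anosov and Katok [1]. It uses non-invertible circle maps, so that at every horizon the sensor paths lie close to a single curve.

**Theorem 9** *Let $\omega_n\to\infty$. There are a stationary, weakly mixing signal on a compact metric space and a continuous sensor $h:E\to[-1,1]$ such that, with standard Gaussian noise, the following hold.*

**Variance:** *$\Gamma_n=O(\omega_n\sqrt n)$, and $\mathbb E\gamma_n(\phi\circ h)\le n^{-1/2+o(1)}$ for every Lipschitz $\phi$.*

**Exact filter:** *$\mathbb E|\pi_n(h)-h(X_n)|^2=O(n^{-1}\log n)$.*

**Particle filter:** *$\lim_n\mathcal E_n^N(h)=1$ for every $N\ge1$, although $\pi_0(h^2)=1/2$.*

**Remark 3** The long-run error is thus twice that of the constant estimate $0$, whatever the number of particles.

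**Proof.** We may assume that $\omega_n\le\log n$ for large $n$.

*Circle maps.* Given positive integers $q$ and $a$, let $\Psi$ be continuous and piecewise linear with $\Psi(0)=0$. On successive intervals of length $1/(2q)$, let its slope alternate between $2qa$ and $2(qa^2+1)$. Then

$$\Psi(t+1/q)=\Psi(t)+a+a^2+1/q,$$

so $\Psi$ defines a map of $\mathbb T$ that commutes with rotation by $1/q$.

This map preserves Lebesgue measure. Indeed, $\int e^{2\pi ij\Psi(t)}dt$ vanishes for $q\nmid j$ by the commutation. For nonzero multiples $j$ of $q$, the integral vanishes on each linear piece.

For uniform $t$, the pair $(\Psi(t),\Psi(t+1/(2q)))$ converges in law to the uniform distribution on $\mathbb T^2$ as $a\to\infty$. This is because, for integers $(j,j')\ne(0,0)$, the slope of $j\Psi(t)+j'\Psi(t+1/(2q))$ tends to infinity in modulus on each of the $2q$ pieces.

*Induction.* Let $E=[-1,1]^{\mathbb Z}$, and fix a metric for weak convergence of laws on $E\times E$. Start with $\psi_0(t)=\cos2\pi t$, $\alpha_1=0$, $q_1=1$ and $m_0=n_0=0$. At stage $k\ge1$ we have a Lipschitz function $\psi_{k-1}:\mathbb T\to[-1,1]$ and a number $\alpha_k\in q_k^{-1}\mathbb Z$. Define the continuous map

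$$z_k(t)=(\psi_{k-1}(t+l\alpha_k))_{l\in\mathbb Z}\in E,$$

and make the following choices in order.

1. Take a map $\Psi_k$ as above with $q=q_k$. Choose $a$ so large that, for uniform $t$, the law of $\big(z_k(\Psi_k(t)),\,z_k(\Psi_k(t+1/(2q_k)))\big)$ is within $1/k$ of the product of its marginals.
2. Put $\psi_k=\psi_{k-1}\circ\Psi_k$, with Lipschitz constant $\Lambda_k\ge1$. Choose an integer $n_k>\max(16,n_{k-1},m_{k-1}+k)$ such that $\omega_n\ge\Lambda_k$ for all $n\ge n_k$.
3. Choose a multiple $m_k$ of $q_k$ with $m_k\ge2^k\Lambda_kn_k^2$. Put $q_{k+1}=2q_km_k$ and $\alpha_{k+1}=\alpha_k+1/q_{k+1}$.

The last choice gives $m_k\alpha_{k+1}=1/(2q_k)$ modulo $1$.

By Kolmogorov's extension theorem, there are uniform random variables $t_k\in\mathbb T$ with $t_{k-1}=\Psi_k(t_k)$. Each sequence $Z_l^k=\psi_k(t_k+l\alpha_{k+1})$ is stationary. Commutation gives $Z_l^{k-1}=\psi_k(t_k+l\alpha_k)$, so

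$$|Z_l^k-Z_l^{k-1}|\le\Lambda_k|l|/q_{k+1}\le2^{-k}/n_k\qquad(|l|\le n_k).$$

Hence $Z^k$ converges coordinatewise to a stationary sequence $H$, with $H_0=\cos2\pi t_0$ and

$$|H_l-Z_l^k|\le1/n_{k+1}\qquad(|l|\le n_{k+1}). \tag{17}$$

Let $\pi_0$ be the law of $H$. Take $X_n=T^nH$, $K(x,\cdot)=\delta_{Tx}$ and $h(x)=x_0$.

*Weak mixing.* For fixed $l$, as $k\to\infty$, (17) and the choice of $m_k$ give

$$H_l=z_k(\Psi_k(t_k))_l+o(1),\qquad H_{m_k+l}=z_k\big(\Psi_k(t_k+1/(2q_k))\big)_l+o(1).$$

By the first choice, $(H,T^{m_k}H)$ converges in law to $\pi_0\otimes\pi_0$. Therefore

$$\int(f\circ T^{m_k})\,\bar f\,d\pi_0\to|\pi_0(f)|^2$$

for continuous $f$, and by density for all $f\in L^2(\pi_0)$. For an eigenfunction the left side has modulus $\pi_0(|f|^2)$, so $f$ is constant. The signal is weakly mixing.

*Variances.* Let $n_k\le n<n_{k+1}$ with $k\ge1$. By (17), $\|H-Z^k\|_n\le1/4$. An independent copy of the construction therefore has $\|H'-H\|_n\le1$ whenever $t_k'$ is within $1/(2\Lambda_k\sqrt n)$ of $t_k$. This event has conditional probability

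$$\frac1{\Lambda_k\sqrt n}\ge\frac1{\omega_n\sqrt n}.$$

Lemma 2 with $\beta=1/(\omega_n\sqrt n)$, together with Lemma 1, proves the first two assertions.

In particular, $\hat F=F$ for $f=h$. Formula (7) now gives $\lim_n\mathcal E_n^N(h)=2\operatorname{Var}(\cos2\pi t_0)=1$. $\square$

We close with the opposite discrepancy. Infinite expected variance under the reference measure, the symptom used in [17], does not by itself prevent tracking.

**Example 2** Take the irrational rotation of Example 1 and standard Gaussian noise. Let $h$ be the quantile function on $(0,1)$ of the centred normal law with variance $3/4$, and set $h(0)=0$. The sensor process is square integrable and has discrete spectrum. By Theorem 5, the weighted filter is uniformly consistent.

Gaussian integration gives, for every $n\ge1$,

$$E^Q[L_n^2]=\mathbb Ee^{\|H\|_n^2}\ge\mathbb Ee^{H_0^2}=\infty .$$

For an independent copy $H'$ of $H$, it also gives

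$$E^Q[\sigma_n(1)^2]=\mathbb E\exp\Big(\sum_{l<n}H_lH_l'\Big)\le\big(\mathbb Ee^{\|H\|_n^2/2}\big)^2 .$$

The points $X_0,\dots,X_{n-1}$ are separated by a positive distance that depends only on $n$ and $\alpha$. At most one of them can therefore be near the singularity of $h$, and so

$$e^{\|H\|_n^2/2}\le C_n\sum_{l<n}e^{H_l^2/2}.$$

The right side is integrable because $3/4<1$. Thus the exact Bayes factor $\sigma_n(1)$ has finite $Q$-variance at all times, while

$$E^Q[\gamma_n^W(1)]=E^Q[L_n^2]-E^Q[\sigma_n(1)^2]=\infty\qquad\text{for every }n\ge1 .$$
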